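\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}

\title{From Table Games to Cyclotomic Fields:\\ Finding the Nearest Cyclotomic Integer is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How hard is it to round a continuous move to an integer move that keeps the margins of a table? The moves that preserve all line sums of a $k$-way table form a lattice. When the side lengths are distinct odd primes with product $N$, this lattice is, up to scale, the codifferent of the cyclotomic field $\Q(\zeta_N)$, and its dual is the ring $\Z[\zeta_N]$. We study the Euclidean \emph{closest vector problem} in these two lattices, where the input is only $N$, in unary, and a target. Polynomial algorithms were known for the ring when $k\le1$ and for the codifferent when $k\le2$. We prove NP-completeness for every other fixed $k$. In particular, finding the nearest cyclotomic integer is NP-hard already for $N=pq$.

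We also study approximation. For the codifferent and fixed $k\ge3$, the best polynomial-time factor is $2^{\Theta(k)}$ unless $\mathrm{P}=\mathrm{NP}$. Under the Exponential Time Hypothesis, the best worst-case factor in terms of $N$ is $N^{\Theta(1/\log\log N)}$. For the ring we achieve the factor $2^{k/2}$. We show that, when $k$ is unrestricted, no factor $2^{(\log N)^{1-\eta}}$ with fixed $\eta>0$ is achievable unless NP has quasi-polynomial algorithms.
\end{abstract}

\section{Introduction}

Wu and De Loera \cite{WD} recast integer feasibility as a game on tables with fixed margins. Their agent proposes a real array, and an integer program replaces it by the closest legal move. They train on 2-way tables, note that this projection can become a bottleneck, and name 3-way tables as the next stage. In this paper we ask what the projection costs as the number of directions grows. We study it as a lattice problem: given a real table, find the closest integer table whose line sums are all zero.

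The same lattices arise in number theory. If $N$ is a product of $k$ distinct odd primes, the ring $R_N=\Z[\zeta_N]$ with its trace form is, up to scale, dual to a lattice of moves on $k$-way tables. The lattice of moves itself is the codifferent $R_N^\vee$, a rational multiple of a principal ideal. Rounding in $R_N$ underlies Lenstra's Euclidean algorithms for cyclotomic fields \cite{Len}, and decoding in $R_N^\vee$ is a basic operation of ring-based cryptography \cite{LPR}.

For $k\le1$ both lattices have classical polynomial decoders \cite[Chapter 20]{CS}. For $N=pq$ with $p<q$, Ducas and van Woerden \cite{DvW} gave a polynomial algorithm for $R_N^\vee$ and an algorithm with $q^{p+O(1)}$ operations for $R_N$. Their work leaves open whether the ring can be decoded in polynomial time, and what happens with three or more primes.

We answer both questions. The ring is NP-hard to decode for every fixed $k\ge2$. Under the Exponential Time Hypothesis (ETH), the exponent in the running time of \cite{DvW} is optimal up to logarithmic factors in the range $q\le p^3$ (Theorem \ref{thm:exact}). The codifferent is NP-hard to decode for every fixed $k\ge3$, even approximately within $c^k$, where $c>1$ is an absolute constant (Theorem \ref{thm:moves}). On the other side, basic moves give the factors $2^{k+1}$ for the codifferent and $2^{k/2}$ for the ring (Theorem \ref{thm:alg}). When $k$ may grow and ETH holds, the best worst-case factor is thus $N^{\Theta(1/\log\log N)}$ for the codifferent. For the ring it lies between $N^{1/(\log\log N)^8}$ and $N^{O(1/\log\log N)}$ (Theorem \ref{thm:ring}).

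Earlier hardness results for ideal lattices design the lattice. Liu, Feng and Pan \cite{LFP} prove that the exact problem is NP-complete for suitably constructed principal ideals of power-of-two cyclotomic rings, even for a fixed family of them. Martin \cite{Mar} obtains polynomial inapproximability for ideals in totally real monogenic rings. Specially built families are also known to stay hard after preprocessing \cite{Mic,KPV}. Here we may choose only $N$, and the whole instance must be written into the target. Exact hardness for 3-way moves is close to the NP-completeness of slim line-sum tables, due to De Loera and Onn \cite{DO04,DO06}. The new points are a gap that multiplies with the number of directions, and a way to carry hardness into the dual lattice, which is the ring.

Several ingredients are borrowed. Exact covers were used for lattice problems in \cite{ABSS}, and amplifying a bound on supports by tensor products is familiar from coding theory \cite{DMS}. Expanders enforce consistency as in \cite{PY}. Our table construction adapts the cyclic variable boxes of \cite{DO06}, which are reproduced in \cite{WD}. Hadamard matrices appear in the hardness proof for the Gale--Berlekamp code \cite{RV}, a binary relative of $R_{pq}$. Our algorithm uses the averaging over cones known from coboundary expansion \cite{DK}.

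\section{Basic notions: tables and cyclotomic lattices}

A \emph{format} is a tuple $\n=(n_1,\dots,n_k)$ of integers $n_i\ge2$. Its \emph{cells} are the elements of $[n_1]\times\dots\times[n_k]$, and $e_x$ is the unit table at the cell $x$. A \emph{line} is obtained by fixing all coordinates but one. Let $V_\n$ be the space of real tables with zero line sums. The orthogonal projection onto $V_\n$ is $\pi=\bigotimes_i(I-J/n_i)$, where $J$ is an all-ones matrix. Put
\[
L_\n=V_\n\cap\Z^\n,\qquad L_\n^*=\pi(\Z^\n).
\]
These lattices are dual to each other. For $k=1$ they are the root lattice $A_{n-1}$ and its dual $A_{n-1}^*$.

For cells $x,y$ let $D_{x,y}=\bigotimes_i(e_{x_i}-e_{y_i})$. This table is either zero or a \emph{basic move}, with $2^k$ entries $\pm1$. The integer matrix $P_y=\bigotimes_i(I-e_{y_i}\one^\top)$ sends $e_x$ to $D_{x,y}$ and fixes $V_\n$. Hence the basic moves generate $L_\n$, and we have $L_\n=\bigotimes_iA_{n_i-1}$ and $L_\n^*=\bigotimes_iA_{n_i-1}^*$.

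The 2-way game of \cite{WD} takes its moves from $L_{(m,n)}$. Their 3-way game fixes plane sums instead of line sums, and there the exact Euclidean projection is hard for a simple reason. Let all plane sums be $1$, let $\mathcal E$ be the set of enabled cells, and let $\mathbf s$ be the current table. The squared distance from a legal move $\mathbf a$ to $\frac12\one_{\mathcal E}-\mathbf s$ is at least $|\mathcal E|/4$, with equality exactly when $\mathbf s+\mathbf a$ wins. So one projection decides three-dimensional matching. From now on we work with line sums.

We give $\Q(\zeta_N)$ the norm $\|\alpha\|^2=\Tr(\alpha\bar\alpha)$ of its canonical embedding. The codifferent $R_N^\vee$ is the dual lattice of $R_N$. The following dictionary is well known \cite{DvW,LPR}.

\begin{lemma}\label{lem:dict}
Let $N=p_1\cdots p_k$ with distinct odd primes $p_i$, and let $\n=(p_1,\dots,p_k)$. There are explicit rational similarities from $L_\n^*$ onto $R_N$ and from $L_\n$ onto $R_N^\vee$.
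\end{lemma}

\begin{proof}
The elements $\zeta^x=\prod_i\zeta_{p_i}^{x_i}$ generate $R_N$ as a group, and
\[
\Tr(\zeta^x\overline{\zeta^y})=\prod_i\bigl(p_i[x_i=y_i]-1\bigr)=N\langle\pi e_x,\pi e_y\rangle .
\]
So $\pi e_x\mapsto\zeta^x$ is a similarity from $L_\n^*$ onto $R_N$. By duality it maps $\frac1NL_\n$ onto $R_N^\vee$.
\end{proof}

For arbitrary $N$, the lattices $R_N$ and $R_N^\vee$ are explicit orthogonal sums of scaled copies of those for the product of the odd primes dividing $N$ \cite{DvW}. We always write $k$ for the number of these primes.

The \emph{closest vector problem} (CVP) asks for a point of a lattice $M$ nearest to a rational target $T$. Its decision version, which lies in NP, asks whether $\dist(T,M)^2$ is at most a given rational. To approximate within $\gamma$ is to find a lattice point at distance at most $\gamma\dist(T,M)$. The format or the number $N$ is given in unary, as the target already has about that many coordinates. We use ETH in the form that 3-CNF formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ \cite{IPZ}.

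We need one device for moving targets between lattices. Call $M_0$ a \emph{$\kappa$-retract} of $M$ if there are a homomorphism $\iota:M_0\to M$, a random homomorphism $\rho:M\to M_0$, and a scale $a>0$ such that
\[
\rho\iota=\mathrm{id}\ \text{ always},\qquad a\,\E\|\rho v\|^2\le\|v\|^2,\qquad\|\iota z\|^2\le\kappa a\|z\|^2
\]
for all $v$ and $z$ in the real spans of $M$ and $M_0$. In all our uses, $\iota$ and $a$ are explicit and rational. The map $\rho$ appears only in the analysis, so the reductions are deterministic. We write $(\Z^r,G)$ for $\Z^r$ with Gram matrix $G$.

\begin{lemma}\label{lem:retract}
\begin{enumerate}
\item[(a)] If $M_0$ is a $\kappa$-retract of $M$, then for every $T$ in the span of $M_0$,
\[
a\dist(T,M_0)^2\le\dist(\iota T,M)^2\le\kappa a\dist(T,M_0)^2 .
\]
\item[(b)] Retracts are preserved by composition and by tensor products, and the values of $\kappa$ multiply.
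\item[(c)] For $r<p$, the lattice $(\Z^r,I-J/p)$ is a $1$-retract of $A_{p-1}^*$.
\item[(d)] For $2\le s\le p$, the lattice $A_{s-1}^*$ is a $(1+2s/p)$-retract of $A_{p-1}^*$.
\item[(e)] $\Z$ is a $1$-retract of both $A_{p-1}$ and $A_{p-1}^*$.
\end{enumerate}
\end{lemma}

Lemma \ref{lem:retract} is proved in the Appendix. By parts (a), (b) and (e), a hard instance stays hard, with the same gap, when more directions are added.

\section{Basic Moves Give an Approximate Projection}

We write $\lfloor\cdot\rceil$ for entrywise rounding. For a uniformly random cell $y$, a computation in each tensor factor gives
\begin{equation}\label{eq:avg}
\E_yD_{x,y}=\pi e_x,\qquad\E_yP_yP_y^\top=2^k\pi .
\end{equation}
These two identities lead to the following algorithm.

\begin{algorithm}[H]
\caption{Approximate Projection}\label{alg}
\noindent\emph{Input:} A format $\n$ and a rational table $T\in V_\n$.

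\noindent\emph{Output:} Tables $X^*\in L_\n^*$ and $X\in L_\n$ close to $T$.
\begin{enumerate}
\item Among the tables $\pi\lfloor P_y^\top T\rceil$, over all cells $y$, let $X^*$ be one nearest to $T$.
\item Put $Y=\lfloor T\rceil$, fix a cell $y_0$, and put $W=Y-P_{y_0}Y$. Write $W=\sum_{i=1}^w\sigma_ie_{x^i}$ with signs $\sigma_i$, cells $x^i$, and $w=\|W\|_1$. Set $X=\pi Y$.
\item For $i=1,\dots,w$, replace $X$ by a table $X+\sigma_i(D_{x^i,y}-\pi e_{x^i})$ nearest to $T$, over all cells $y$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every format with $k\ge1$ directions, Algorithm \ref{alg} runs in polynomial time and approximates CVP within $2^{k/2}$ in $L_\n^*$ and within $2^{k+1}$ in $L_\n$. The same factors are achievable in $R_N$ and $R_N^\vee$ respectively, for every $N$. Both are $N^{O(1/\log\log N)}$.
\end{theorem}

\begin{proof}
Let $\pi Z$, with $Z$ integral, be a point of $L_\n^*$ closest to $T$, and put $T'=T-\pi Z$. From $\pi P_y=P_y$ we see that $P_y^\top T-P_y^\top T'=P_y^\top Z$ is integral. From $P_y\pi=\pi$ we get $T=\pi P_y^\top T$. Therefore
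\[
\bigl\|T-\pi\lfloor P_y^\top T\rceil\bigr\|^2\le\bigl\|P_y^\top T-\lfloor P_y^\top T\rceil\bigr\|^2\le\|P_y^\top T'\|^2 .
\]
By \eqref{eq:avg}, the right side has average $2^k\|T'\|^2$. This proves the first factor.

Now let $X_0\in L_\n$ be closest to $T$, at distance $\delta$. Then $\|T-Y\|\le\delta$, so the integer table $Y-X_0$ satisfies $\|Y-X_0\|_1\le\|Y-X_0\|^2\le4\delta^2$. Each column of $I-P_{y_0}$ has $\ell_1$-norm at most $2^k-1$, and $W=(I-P_{y_0})(Y-X_0)$. Hence $w\le4(2^k-1)\delta^2$.

Initially $\|T-X\|=\|\pi(T-Y)\|\le\delta$. In Step 3, the increment for a random $y$ has mean zero and mean square at most $2^k$. So each iteration raises $\|T-X\|^2$ by at most $2^k$, and the final value is at most $\delta^2+2^kw\le4^{k+1}\delta^2$. The final $X$ is $P_{y_0}Y$ plus a signed sum of tables $D_{x,y}$, so it lies in $L_\n$.

We also have $W=(I-P_{y_0})(Y-T)$, so $w$ is at most $2^k$ times the number of cells, and the running time is polynomial. The claims on $R_N$ and $R_N^\vee$ follow from Lemma \ref{lem:dict}, the orthogonal decomposition, and $k!\le N$.
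\end{proof}

\section{Projecting onto Moves Gets Harder with the Number of Directions}

Our targets will have the form $u/2$ with $u$ in the lattice $M$. Then $4\dist(u/2,M)^2$ is the least squared length in the coset $u+2M$. Short vectors in such cosets can be tensored: if $v_i\in u_i+2M_i$, then $\bigotimes_iv_i\in\bigotimes_iu_i+2\bigotimes_iM_i$. We first give a lower bound that can be tensored too.

Let $M\subseteq\Z^\Omega$ be a lattice with norm $\|v\|^2=\sum_xw_xv_x^2$, where the weights $w_x$ are positive. Let $u\in M$, and let $F$ be the set of coordinates where $u$ is odd. We say that $(M,u)$ has \emph{surplus} $\lambda$ if there is a nonempty $Z\subseteq F$ such that
\begin{equation}\label{eq:surplus}
w(\supp v\setminus F)\ \ge\ \lambda\,\frac{|\supp v\cap Z|}{|Z|}\qquad\text{for every }v\in M .
\end{equation}
It is essential that \eqref{eq:surplus} holds on all of $M$, and not only on the coset.

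\begin{lemma}\label{lem:tensor}
If $(M_i,u_i)$ has surplus $\lambda_i$ for $i=1,\dots,t$, then every $X\in\bigotimes_iu_i+2\bigotimes_iM_i$ satisfies $\|X\|^2\ge\prod_i\bigl(w_i(F_i)+\lambda_i\bigr)$.
\end{lemma}

\begin{proof}
View $w_i$ as a measure on $\Omega_i$. Let $w_i'$ be its restriction to $F_i$, plus a mass $\lambda_i$ spread uniformly on $Z_i$. Condition \eqref{eq:surplus} says that $w_i(\supp v)\ge w_i'(\supp v)$ for all $v\in M_i$. Fixing all indices of $X$ except the $i$th gives a vector of $M_i$. So we may replace $w_i$ by $w_i'$ one factor at a time, and obtain
\[
\|X\|^2\ge(w_1\times\dots\times w_t)(\supp X)\ge(w_1'\times\dots\times w_t')(\supp X).
\]
The last measure is carried by $F_1\times\dots\times F_t$, where $X$ is odd and hence nonzero. Its total mass is the stated product.
\end{proof}

Next we need a hard problem with a homogeneous guarantee like \eqref{eq:surplus}. Let $B$ be a $0/1$ matrix. A set of columns \emph{hits} a row if the row has a $1$ in one of these columns. For an integer vector $x$, let $\tau(x)$ be the least number of columns that hit all rows $c$ with $(Bx)_c\ne0$.

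\begin{lemma}\label{lem:system}
There are a constant $\Delta$ and a polynomial-time algorithm that turns a 3-CNF formula into a $0/1$ matrix $B$ with $n$ columns and an integer $\mu\ge n/\Delta$, with the following properties. All row and column sums of $B$ lie in $[2,\Delta]$, and the row sums are even. Moreover:
\begin{enumerate}
\item[(a)] If the formula is satisfiable, some $x\in\{\pm1\}^n$ has $\|Bx\|^2\le\mu$.
\item[(b)] If it is unsatisfiable, every $x\in\Z^n$ has $\tau(x)\ge8\mu\,|\supp x|/n$.
\end{enumerate}
\end{lemma}

The proof, from the PCP theorem, is in the Appendix. We now write such a system into a table with three layers. An \emph{occurrence} is a pair $o=(c,j)$ with $B_{cj}=1$. Let $O$ be the set of occurrences, so that $|O|\le\Delta n\le\Delta^2\mu$. Order the occurrences of each column cyclically, and let $o^+\ne o$ be the successor of $o$. Let $\mathcal I$ be the disjoint union of $O$ and the set of rows.

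Take any format $\n=(n_1,n_2,n_3)$ with $n_1,n_2\ge|\mathcal I|$ and $n_3\ge3$, and regard $\mathcal I$ as a set of indices in each of the first two directions. For $x\in\Z^n$ define
\[
C(x)=\sum_{o=(c,j)\in O}x_j\Bigl[e_o\otimes(e_o-e_{o^+})\otimes(e_1-e_2)-(e_o-e_c)\otimes(e_o-e_c)\otimes(e_1-e_3)\Bigr].
\]
Over the occurrences of one column, the matrix $\sum_oe_o\otimes(e_o-e_{o^+})$ has zero row and column sums. Hence $C(x)\in L_\n$. Each occurrence $o=(c,j)$ has eight private cells, with the following entries:
\begin{align*}
+x_j&\quad\text{at}\quad(o,o,3),\ (o,o^+,2),\ (o,c,1),\ (c,o,1),\\
-x_j&\quad\text{at}\quad(o,o,2),\ (o,o^+,1),\ (o,c,3),\ (c,o,3).
\end{align*}
The only other entries that can be nonzero are $(Bx)_c$ at $(c,c,3)$ and $-(Bx)_c$ at $(c,c,1)$. Put $u=C(\one)$. Since the row sums of $B$ are even, the set $F$ of odd entries of $u$ consists of the $8|O|$ private cells.

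\begin{lemma}\label{lem:table}
If the formula is satisfiable, then $u+2L_\n$ contains a vector of squared length at most $|F|+2\mu$. Otherwise $(L_\n,u)$, with unit weights, has surplus $4\mu$.
\end{lemma}

\begin{proof}
For the first claim take $C(x)$, with $x$ as in Lemma \ref{lem:system}(a).

For the second, choose an occurrence $o_j$ in each column $j$, and let $Z$ consist of the $n$ cells $(o_j,o_j,3)$. Let $v\in L_\n$, and put $x_j=v(o_j,o_j,3)$ and $\beta=|\supp v\setminus F|$. Call an index in $\mathcal I$ \emph{dirty} if it is the first or second coordinate of a cell in $\supp v\setminus F$, and \emph{clean} otherwise. Let $H$ contain the column of each dirty occurrence, and one column hitting each dirty row. Then $|H|\le2\beta$.

Let $c$ be a row that $H$ does not hit. Then $c$ is clean, and so is every occurrence of every column $j$ with $B_{cj}=1$. For such an occurrence $o$, the sums along the lines $(o,o,*)$, $(o,*,2)$, $(*,o^+,2)$ and $(o^+,o^+,*)$ give
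\[
v(o,o,3)=-v(o,o,2)=v(o,o^+,2)=-v(o^+,o^+,2)=v(o^+,o^+,3).
\]
So $v(o,o,3)=x_j$ throughout column $j$. For $o=(c,j)$, the line $(o,*,3)$ now gives $v(o,c,3)=-x_j$. Finally, the line $(*,c,3)$ gives $(Bx)_c=0$.

Thus $H$ hits every row where $Bx$ is nonzero. Lemma \ref{lem:system}(b) yields $2\beta\ge\tau(x)\ge8\mu|\supp v\cap Z|/|Z|$.
\end{proof}

\begin{theorem}\label{thm:moves}
There are absolute constants $c>1$ and $c'>0$ for which the following hold for CVP in $R_N^\vee$.
\begin{enumerate}
\item[(a)] For each fixed $k\ge3$, approximation within $c^k$ is NP-hard when $N$ ranges over products of $k$ distinct odd primes. For $k=3$ this holds even with $N=3pq$.
\item[(b)] Under ETH, no polynomial-time algorithm achieves the factor $N^{c'/\log\log N}$ for all large odd squarefree $N$.
\item[(c)] Unless NP has quasi-polynomial algorithms, the same is true of the factor $2^{(\log N)^{1-\eta}}$, for each fixed $\eta>0$.
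\end{enumerate}
\end{theorem}

\begin{proof}
Take a formula with $\nu$ clauses, $\nu$ large, and fix a constant $C\ge1$ with $|\mathcal I|\le\nu^C$. By Chebyshev's estimates there are at least $\nu$ primes in $[\nu^{C+1},2\nu^{C+1}]$. Call them \emph{large}.

Apply Lemma \ref{lem:table} in $t$ formats whose $3t$ sides are distinct odd primes, the first two sides of each being large. Concatenate the formats and take the target $\frac12u^{\otimes t}$. By Lemma \ref{lem:tensor}, four times its squared distance to the lattice is at most $(|F|+2\mu)^t$ if the formula is satisfiable, and at least $(|F|+4\mu)^t$ otherwise. Since $|F|\le8\Delta^2\mu$, the ratio of these bounds is at least $c_0^t$, where $c_0=1+1/(4\Delta^2+1)$. So any approximation factor below $c_0^{t/2}$ decides the formula. By Lemma \ref{lem:dict} this is an instance in $R_N^\vee$, and it is built in time polynomial in $N$.

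For (a), take $t=\lfloor k/3\rfloor\ge k/5$. Use the $k-2t$ smallest odd primes for the $t$ short sides and for $k-3t$ further directions, which are added by Lemma \ref{lem:retract}. Then $N$ is polynomial in $\nu$, and $c=c_0^{1/11}$ works.

For (b) and (c), use only large primes, so that $\log N=\Theta(t\log\nu)$. With $t=\lceil\sqrt\nu\rceil$ we have $N^{O(1)}=2^{o(\nu)}$ and $t=\Theta(\log N/\log\log N)$, which gives (b). With $t=\lceil(\log\nu)^A\rceil$, the number $N$ is quasi-polynomial in $\nu$ and $t=\Theta((\log N)^{A/(A+1)})$. A large constant $A$ gives (c).
\end{proof}

\section{Rounding to Cyclotomic Integers is Hard}

The points of $L_\n^*$ are not integer tables, so counting nonzero entries no longer gives useful bounds on their length. We show instead that $L_\n^*$ has many small perturbations of the cubic lattice as retracts. For a perturbation of size about $1/s$, the loss $\kappa-1$ decays like $1/s^2$. A gap created by the perturbation therefore survives when $s$ is large.

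\begin{lemma}\label{lem:embed}
Let $S$ be a nonempty set of words of length $\ell$ over an alphabet of $r$ letters. Let $Q$ be a symmetric integer matrix indexed by $S$, with $\sum_y|Q_{xy}|\le\Delta$ for all $x$, where $\Delta$ is a positive integer. Suppose that $Q_{xy}\ne0$ only when $x$ and $y$ differ in exactly one position. Let $s\ge5\ell r$ be an integer, and put
\[
\eps=\frac1{2\Delta(s-1)} .
\]
Then, for an explicit $g\le4\Delta|S|$, the lattice $(\Z^S,I+\eps Q)$ is a $(1+20\ell^2r/s^2)$-retract of $L^*_{(s,\dots,s,g)}$, where $s$ is repeated $\ell$ times.
\end{lemma}

The proof is in the Appendix. Words of length one give exact hardness with two primes, and words of logarithmic length give hardness of approximation.

\subsection{Two Primes}

We use the following form of the quasi-linear PCP theorem \cite{Din}, combined with the linear-size reductions of \cite{PY}. There are constants $\Delta$ and $\delta>0$ and a polynomial-time map from 3-CNF formulas with $\nu$ clauses to pairs $(G,b)$. Here $G$ is a graph of maximum degree at most $\Delta$ on $n\le\nu(\log\nu)^{O(1)}$ vertices, and $0\le b\le|E(G)|$. If the formula is satisfiable, some cut leaves at most $b$ edges uncut. Otherwise every cut leaves at least $b+\delta n$ edges uncut.

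\begin{theorem}\label{thm:exact}
For each fixed $k\ge2$, the decision version of CVP in $\Z[\zeta_N]$ is NP-complete when $N$ ranges over products of $k$ distinct odd primes. Under ETH there is a constant $A$ such that the case $N=pq$, with $p<q\le p^3$, cannot be solved in time $2^{p/(\log p)^A}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
Fix a large constant $K$, and choose primes $p\in[Kn,2Kn]$ and $q\in[Kp^2,2Kp^2]$. Apply Lemma \ref{lem:embed} to the adjacency matrix $Q$ of $G$, with $\ell=1$, $r=n$ and $s=p$. Then use Lemma \ref{lem:retract}(d) to replace $g$ by $q$. The lattice $M_0=(\Z^n,I+\eps Q)$ is a $\kappa$-retract of $L^*_{(p,q)}$, where
\[
\kappa\le\Bigl(1+\frac{20}{Kp}\Bigr)\Bigl(1+\frac{8\Delta}{K^2p}\Bigr)<1+\frac{\delta}{\Delta p}<1+2\eps\delta
\]
if $K$ is large enough. In $M_0$ we have
\[
\|x\|^2=\sum_i(1-\eps\deg i)\,x_i^2+\eps\sum_{ij\in E(G)}(x_i+x_j)^2 .
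\]
If all $x_i$ are odd, replacing them by their signs increases no term. Hence
\[
4\dist(\tfrac12\one,M_0)^2=n-2\eps|E(G)|+4\eps b^*,
\]
where $b^*$ is the least number of uncut edges. Put $Y=n-2\eps|E(G)|+4\eps b$, so that $0<Y\le2n$. The displayed value is at most $Y$ if the formula is satisfiable. Otherwise it is at least $Y+4\eps\delta n>\kappa Y$.

By Lemmas \ref{lem:retract}(a) and \ref{lem:dict}, one distance comparison in $R_{pq}$ decides the formula. Further primes are added by Lemma \ref{lem:retract}(e). The last claim follows because $p\le\nu(\log\nu)^{O(1)}$ and $q\le p^3$.
\end{proof}

\subsection{Many Primes}

\begin{theorem}\label{thm:ring}
Fix $\eta>0$. Unless NP has quasi-polynomial algorithms, no polynomial-time algorithm approximates CVP in $\Z[\zeta_N]$ within $2^{(\log N)^{1-\eta}}$ for all large odd squarefree $N$. Under ETH the same holds for the factor $N^{1/(\log\log N)^8}$.
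\end{theorem}

\begin{proof}
Start from a formula with $\nu$ clauses and the system $B$ of Lemma \ref{lem:system}. We keep the constant $C$ and the large primes from the proof of Theorem \ref{thm:moves}.

\emph{Step 1: routing the system through words.} Use the alphabet $\{0,1,\dots,2\Delta\}$, with $0$ as a blank. Give the columns distinct names in $\{1,2\}^b$, and likewise the rows, where $b=\lceil C\log_2\nu\rceil$. Put $\ell=2b+1$. Greedily color the occurrences with $1,\dots,2\Delta$ so that two occurrences in the same row or column have different colors.

Represent column $j$ by the word $(j,0^b,0)$. For an occurrence $o=(c,j)$ of color $\chi$, form a path of words
\[
o_0=(j,0^b,0),\quad o_1=(j,0^b,\chi),\quad\dots,\quad o_{b+1}=(j,c,\chi),\quad\dots,\quad o_\ell=(0^b,c,\chi)
\]
by writing $c$ and then erasing $j$, one letter at a time. For $i\ge1$, the word $o_i$ determines $i$ by its blanks. It also determines $o$, since it contains $\chi$ and a full name of $j$ or of $c$. So the paths meet only at their first words. Let $S$ be the set of all these words. Then $|S|=n+\ell|O|\le2\ell\Delta^2\mu$.

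Let $\widetilde B$ be the matrix of the following linear forms in $z\in\Z^S$: the differences $z_{o_{i-1}}-z_{o_i}$ along all paths, and, for each row $c$, the sum of $z_{o_\ell}$ over the occurrences $o$ in row $c$. Write $\widetilde B^\top\widetilde B=D+Q$, where $D$ is diagonal and $Q$ has zero diagonal. Two words in a common form differ in exactly one position. The entries of $D$ and the absolute row sums of $Q$ are at most $\Delta$.

Apply Lemma \ref{lem:embed} with $s=\ell^4$, which is allowed for large $\nu$. By Lemma \ref{lem:retract}(d), the lattice $M_0=(\Z^S,I+\eps Q)$ is a $\kappa$-retract of $L^*_\n$ for any format $\n$ made of $\ell+1$ large primes, where
\begin{equation}\label{eq:kappa}
\kappa=\Bigl(1+\frac{20(2\Delta+1)}{\ell^6}\Bigr)\Bigl(1+\frac{2s}{\nu^{C+1}}\Bigr)^{\ell}\Bigl(1+\frac{2g}{\nu^{C+1}}\Bigr)=1+O(\ell^{-6}).
\end{equation}
Here we used $g=O(\ell\nu^C)$ and $\ell=\Theta(\log\nu)$.

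\emph{Step 2: the gap.} The norm of $M_0$ is
\[
\|z\|^2=\sum_{x\in S}(1-\eps D_{xx})z_x^2+\eps\sum_f(\widetilde Bz)_f^2 .
\]
So we may identify $M_0$ with the lattice of vectors $(z,\widetilde Bz)$, with the positive weights shown. Let $u$ correspond to $z=\one$. Since $\widetilde B\one$ is even, the set of odd coordinates of $u$ is $S$.

If the formula is satisfiable, extend the vector $x$ of Lemma \ref{lem:system}(a) so that it is constant along each path. This gives a vector in $u+2M_0$ of squared length at most $w(S)+\eps\mu$.

Suppose the formula is unsatisfiable. Let $Z$ be the set of column words, let $z\in\Z^S$, and let $x$ be its restriction to $Z$. If $(Bx)_c\ne0$, then either the sum form of $c$ or a difference on a path into $c$ is nonzero at $z$. Different rows use different forms, so
\[
|\supp\widetilde Bz|\ge|\supp Bx|\ge\tau(x)\ge8\mu|\supp x|/n .
\]
Thus $(M_0,u)$ has surplus $8\eps\mu$. Since $w(S)\le2\ell\Delta^2\mu$, the ratio between the two cases is
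\begin{equation}\label{eq:gap}
\frac{w(S)+8\eps\mu}{w(S)+\eps\mu}\ \ge\ 1+\frac{7\eps}{3\ell\Delta^2}\ \ge\ 1+\frac1{\Delta^3\ell^5}.
\end{equation}

\emph{Step 3: tensor powers.} Let $t\le\lceil\sqrt\nu\rceil$, and let $N$ be a product of $t(\ell+1)$ distinct large primes. Then $\log N=\Theta(t\ell^2)$. By Lemmas \ref{lem:dict} and \ref{lem:retract}(b), $M_0^{\otimes t}$ is a $\kappa^t$-retract of $R_N$. Take as target the image of $\frac12u^{\otimes t}$, which is computable in time polynomial in $N$. By Lemmas \ref{lem:tensor} and \ref{lem:retract}(a), together with \eqref{eq:kappa} and \eqref{eq:gap}, we can decide the formula from any approximation with factor below
\[
\Bigl(\frac{1+\Delta^{-3}\ell^{-5}}{\kappa}\Bigr)^{t/2}=2^{\Omega(t/\ell^5)}=N^{\Omega(1/\ell^7)} .
\]
With $t=\ell^A$, the number $N$ is quasi-polynomial in $\nu$ and $\ell=\Theta((\log N)^{1/(A+2)})$. A large integer $A$ gives the first claim. With $t=\lceil\sqrt\nu\rceil$, we have $N^{O(1)}=2^{o(\nu)}$ and $\ell=\Theta(\log\log N)$, which gives the second.
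\end{proof}

\section{Conclusions and Future Work}

Together with \cite{CS,DvW}, our results classify exact decoding by the number $k$ of odd primes dividing $N$. The ring is polynomial for $k\le1$ and NP-complete for each $k\ge2$. The codifferent is polynomial for $k\le2$ and NP-complete for each $k\ge3$. Since $N$ determines the lattice, polynomial-size advice about the lattice does not remove this hardness unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. This covers any polynomial-size projection circuit trained in advance for a given format.

These are worst-case results, and they do not bear on the security of ring-based cryptosystems. Our constant $c$ is very close to $1$, and we do not know the best base of the exponential. For the ring, our inapproximability needs $k$ to grow. It remains open whether $\Z[\zeta_N]$ admits a polynomial-time approximation scheme for every fixed $k$.

\section{Appendix}

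Here we prove the three lemmas that were postponed.

\subsection{Proof of Lemma \ref{lem:retract}}

(a) For $v\in M$ we have $\|\iota T-v\|^2\ge a\,\E\|T-\rho v\|^2\ge a\dist(T,M_0)^2$. For the upper bound, apply $\iota$ to a closest point of $M_0$.

(b) Choose the random maps independently, and compose or tensor them. Composition is immediate. For tensor products, the form $\E\|(\rho_1\otimes\rho_2)v\|^2$ is the tensor product of the forms $\E\|\rho_iv\|^2$. Inequalities between positive semidefinite forms are preserved by tensor products.

(c), (d) Partition $[p]$ into nonempty classes $I_j$, and let $M'\subseteq A_{p-1}^*$ be generated by the vectors $\pi\one_{I_j}$. Choose $i_j\in I_j$ uniformly, and put $\rho v=\pi\sum_jv_{i_j}\one_{I_j}$. The entries of $v\in A_{p-1}^*$ differ by integers, so $\rho v\in M'$. The map $\rho$ fixes $M'$, and
\[
\E\|\rho v\|^2\le\E\sum_j|I_j|v_{i_j}^2=\|v\|^2 .
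\]
So $M'$ is a $1$-retract. Taking $r$ singletons and one more class gives (c).

For (d), take $s$ classes of sizes $\lfloor p/s\rfloor$ or $\lceil p/s\rceil$. Then $\|\pi\sum_jz_j\one_{I_j}\|^2=\min_\beta\sum_j|I_j|(z_j-\beta)^2$ lies between $\lfloor p/s\rfloor$ and $\lceil p/s\rceil$ times the squared length of the projection of $z$ to $A_{s-1}^*$. The ratio of these two numbers is at most $1+2s/p$.

(e) For $A_{p-1}^*$, use (c) with $r=1$. For $A_{p-1}$, take $\iota(1)=e_1-e_2$ and $a=2$, and let $\rho v$ be $v_1$ or $-v_2$ with equal probability. \qed

\subsection{Preprocessing: Proof of Lemma \ref{lem:system}}

We use two published results.

\emph{Label cover} \cite{ALMSS,Raz,Fei}. For each $\xi>0$ there are a finite alphabet $\Sigma$ and a polynomial-time map from 3-CNF formulas to regular bipartite graphs of constant degree, with a function $f_e:\Sigma\to\Sigma$ on each edge. A labeling of the vertices satisfies $e$ if $f_e$ maps the left label to the right label. For a satisfiable formula, some labeling satisfies all edges. Otherwise every labeling satisfies less than a fraction $\xi$ of them. (The usual biregular graphs are made regular by duplicating vertices.)

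\emph{Expanders} \cite{HLW}. There are constants $d$ and $0<\theta\le1$ with the following property. For each $m'$ one can construct, in time polynomial in $m'$, a bipartite graph of maximum degree at most $d$ with between $m'$ and $4m'$ vertices on each side. In it, every set $W$ of at most half the vertices has at least $\theta|W|$ neighbors outside $W$. (One can take the bipartite double cover of a Margulis expander with a loop added at each vertex.)

\medskip\noindent\emph{From labelings to covers.} This step follows \cite{LY}. Put $\gamma=256d/\theta$ and $\xi=1/(8\gamma^2)$, and let $m$ be the number of vertices of the label cover instance. The \emph{elements} are the pairs $(e,U)$, where $e$ is an edge and $U\subseteq\Sigma$. For a left vertex $a$, a right vertex $b$ and a label $\sigma$, define the sets
\[
S_{a,\sigma}=\{(e,U):a\in e,\ f_e(\sigma)\in U\},\qquad S_{b,\sigma}=\{(e,U):b\in e,\ \sigma\notin U\}.
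\]
A labeling that satisfies all edges selects $m$ sets covering each element exactly once.

Conversely, a cover gives each vertex a list $\Lambda$ of labels. For $e=ab$, the element $(e,\Lambda(b))$ must be covered from the left, so $f_e(\Lambda(a))$ meets $\Lambda(b)$. Suppose the cover has at most $\gamma m$ sets. By regularity, at least half the edges have $|\Lambda(a)|+|\Lambda(b)|\le4\gamma$. Random labels from the lists then satisfy an expected fraction at least $1/(8\gamma^2)$ of the edges. So for an unsatisfiable formula, every cover has more than $\gamma m$ sets.

Every element lies in some set. List each set twice, so that each element $\omega$ lies in $\deg\omega\ge2$ sets. There are $O(m)$ sets, and the set sizes and the numbers $\deg\omega$ are bounded by a constant.

\medskip\noindent\emph{From covers to the matrix.} Take an expander $G$ with $n=O(m)$ vertices, large enough for the following choices. Identify the sets with distinct left vertices. Give each element $\omega$ its own $\deg\omega-2$ right vertices, called its \emph{dummies}.

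The columns of $B$ are the vertices of $G$. Each edge $ij$ gives two copies of the row $x_i+x_j$. Each element $\omega$ gives the row that sums $x$ over the sets containing $\omega$ and the dummies of $\omega$. This row has $2\deg\omega-2$ ones. Put $\mu=8dm$. The required bounds on $\mu$ and on the row and column sums hold for a suitable constant $\Delta$.

To prove (a), let $x=1$ on the right side and on the sets of an exact cover, and let $x=-1$ elsewhere. Each element row equals $1-(\deg\omega-1)+(\deg\omega-2)=0$. At most $2dm$ edge rows are nonzero, and each equals $2$. So $\|Bx\|^2\le\mu$.

To prove (b), let $x\in\Z^n$, and let $H$ be a set of $\tau(x)$ vertices hitting all nonzero rows of $Bx$. We claim that there is a set $K$, either empty or a component of $G-H$, with
\begin{equation}\label{eq:giant}
n-|K|\le4|H|/\theta .
\end{equation}
If some component $K$ has more than $n/2$ vertices, then by expansion the other components have at most $|H|/\theta$ vertices in total, and \eqref{eq:giant} follows. Otherwise take $K=\emptyset$. Then either $|H|\ge n/2$, or some union of components has between $n/4$ and $n/2$ vertices. In both cases $|H|\ge\theta n/4$, which proves the claim.

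Every row supported inside $K$ vanishes at $x$, since $H$ does not hit it. The edge rows force $x$ to equal some number $z$ on the right vertices of $K$ and $-z$ on the left ones. If $K=\emptyset$ or $z=0$, then $n-|K|\ge|\supp x|$.

If $z\ne0$, an element row supported inside $K$ would have the value $-2z\ne0$. So each element has one of its sets or one of its dummies outside $K$. Take all sets outside $K$, and for each dummy outside $K$ take one set containing its element. This is a cover, so $n-|K|>\gamma m$.

The family of all sets is a cover, so $\gamma m<n$. In both cases, then, $n-|K|\ge\gamma m|\supp x|/n$. By \eqref{eq:giant},
\[
\tau(x)\ge\frac{\theta\gamma m}{4}\cdot\frac{|\supp x|}{n}=8\mu\,\frac{|\supp x|}{n}.
\]
This proves (b). \qed

\subsection{Representing Sparse Quadratic Forms in the Dual Lattice: Proof of Lemma \ref{lem:embed}}

\noindent\emph{Sign vectors.} Form the multigraph on $S$ with $|Q_{xy}|$ edges between $x$ and $y$. Split its edges greedily into $2\Delta$ matchings, some possibly empty. Let $h$ be the power of two with $|S|<h\le2|S|$, and put $g=2\Delta h$.

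For each matching, assign to the words distinct nonconstant rows of the Sylvester--Hadamard matrix of order $h$. Then, for each edge $xy$ of the matching, taken in one orientation, replace the row of $y$ by $-\operatorname{sign}(Q_{xy})$ times the row of $x$. Concatenating over the matchings gives vectors $\sigma_x\in\{\pm1\}^g$ with zero sum. Their normalized Gram matrix is
\begin{equation}\label{eq:gram}
\Bigl(\tfrac1g\langle\sigma_x,\sigma_y\rangle\Bigr)_{x,y\in S}=I-\frac{Q}{2\Delta}.
\end{equation}
Note that $\sigma_x/2\in A_{g-1}^*$, since it is the projection of a $0/1$ vector.

\medskip\noindent\emph{The embedding.} By Lemma \ref{lem:retract}(b,c), it suffices to show that $M_0=(\Z^S,I+\eps Q)$ is a retract, with the stated $\kappa$, of
\[
M=(\Z^r,I-J/s)^{\otimes\ell}\otimes A_{g-1}^* .
\]
A point of $M$ is a family $v=(v_x)$ of vectors of $A_{g-1}^*$, indexed by all words of length $\ell$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the standard Euclidean norm and inner product, and keep $\|\cdot\|$ for the norms of $M$ and $M_0$. Let $J_i$ act as $J$ on position $i$ and as the identity on all other factors. Then
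\[
\|v\|^2=\langle\Gamma v,v\rangle,\qquad\Gamma=\prod_{i=1}^\ell(I-J_i/s)\succeq(1-\ell r/s)I\succeq\tfrac34I .
\]

Define $\iota e_x=e_x\otimes\sigma_x/2$ for $x\in S$. Then $|\iota z|^2=\frac g4|z|^2$. As a matrix on words, $\Gamma$ has diagonal entries $(1-1/s)^\ell$, and entries $-\frac1s(1-1/s)^{\ell-1}$ at pairs that differ in one position. At all other pairs the matrix \eqref{eq:gram} vanishes. Hence
\[
\|\iota z\|^2=a_0\|z\|^2,\qquad\text{where }a_0=\tfrac g4(1-1/s)^\ell\in\bigl[\tfrac{3g}{16},\tfrac g4\bigr].
\]

The absolute row sums of \eqref{eq:gram} are at most $3/2$, so $\langle J_i\iota z,\iota z\rangle\le\frac32|\iota z|^2$. Since $J_i^2=rJ_i$, we get $|J_i\iota z|^2\le\frac{3r}2|\iota z|^2$. Moreover $I-\Gamma=\frac1s\sum_i\prod_{j<i}(I-J_j/s)\,J_i$, and each $I-J_j/s$ is a contraction. Therefore
\begin{equation}\label{eq:cross}
|(I-\Gamma)\iota z|^2\le\frac{3\ell^2r}{2s^2}\cdot\frac g4\,|z|^2 .
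\end{equation}

\medskip\noindent\emph{The retraction.} For each $x\in S$, choose a uniformly random coordinate $j_x$ where $\sigma_x=1$ and a uniformly random coordinate $j'_x$ where $\sigma_x=-1$. All choices are independent. Put
\[
(\rho v)_x=v_x(j_x)-v_x(j_x').
\]
This is an integer for $v\in M$, and $\rho\iota=\mathrm{id}$.

Given $v$ in the span of $M$, write $v=\iota z+y$, where $z\in\R^S$ and $y$ is orthogonal to the image of $\iota$ in the standard inner product. For $x\in S$, the block $y_x$ is orthogonal to both $\one$ and $\sigma_x$. So it has mean zero on each of the two halves defined by $\sigma_x$. The coordinates of $\rho y$ are thus independent, with mean zero and variances $\frac2g|y_x|^2$. Since $Q$ has zero diagonal,
\begin{equation}\label{eq:rho}
\E\|\rho v\|^2\le\|z\|^2+\frac2g|y|^2 .
\end{equation}
On the other hand, $\langle\iota z,y\rangle=0$ gives
\begin{align*}
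\|v\|^2&=a_0\|z\|^2-2\langle(I-\Gamma)\iota z,y\rangle+\langle\Gamma y,y\rangle\\
&\ge a_0\|z\|^2-4|(I-\Gamma)\iota z|^2-\tfrac14|y|^2+\tfrac34|y|^2 .
\end{align*}
We have $\|z\|^2\ge(1-\eps\Delta)|z|^2\ge\frac56|z|^2$, so $g|z|^2\le\frac{32}5a_0\|z\|^2$. Put $\xi=10\ell^2r/s^2\le\frac25$. By \eqref{eq:cross}, $4|(I-\Gamma)\iota z|^2\le\xi a_0\|z\|^2$. Using \eqref{eq:rho} and $a_0\le g/4$, we conclude that
\[
\|v\|^2\ge(1-\xi)a_0\|z\|^2+\tfrac12|y|^2\ge(1-\xi)a_0\,\E\|\rho v\|^2 .
\]
So $M_0$ is a retract of $M$ with scale $a=(1-\xi)a_0$ and $\kappa=1/(1-\xi)\le1+20\ell^2r/s^2$. \qed

\end{document}
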